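# A Short Analysis of Nonstochastic Delayed Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Hoeven, Zierahn, Lancewicki, Rosenberg and Cesa-Bianchi (2023) showed that Follow The Regularized Leader (FTRL) pays for delay and for bandit feedback additively. We give a short proof of their general bound, for the same algorithm, with one hypothesis fewer and a smaller constant. The proof applies the regret identity of undelayed FTRL twice: once against the benchmark, and once against an earlier iterate of the algorithm itself. For combinatorial semi-bandits and Markov decision processes with known transitions, this argument and a known estimator give the same rates with no multi-round stability analysis, no log barrier, and no dependence on the maximum delay.

## 1. Introduction

A learner with delayed bandit feedback has two handicaps: its loss estimates are noisy, and they are out of date. A direct analysis multiplies the two costs. The main result of van der Hoeven et al. (2023), henceforth HZLRC, is that for FTRL they only add. From it they derive bounds for combinatorial semi-bandits, adversarial Markov decision processes (MDPs), and linear bandits. This paper gives a simpler proof of that result.

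The setting is as follows. An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in\mathbb R^K$ and delays $d_1,\dots,d_T\in\{0,\dots,d\}$. In round $t$ the learner plays a random action $a_t\in\mathbb R^K$ and pays $\ell_t^\top a_t$. Partial information about $\ell_t$, which depends on $a_t$, arrives at the end of round $t+d_t$.

### 1.1 Contributions

**A simpler analysis.** HZLRC split the regret into five terms along three auxiliary FTRL sequences. They control these terms with the be-the-leader lemma, a Lipschitz lemma for the FTRL map, a localization lemma, a nested induction, and a variance bound for the missing estimates.

Our proof of their bound (Theorem 3) follows only the iterates that the algorithm computes. The two costs are separated by Lemma 1, which rests on one identity and assumes no stability of the Hessian. The usual one-step bound and a one-paragraph induction then verify its hypothesis. Their intermediate bound for biased estimates is no longer needed, but we recover it too (Proposition 4).

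**Combinatorial semi-bandits.** Here Lemma 1 suffices by itself. For actions with at most $B$ ones and total delay $D$, entropic FTRL has regret at most $8\sqrt{B(KT+BD)\ln(1+K/B)}$. The bound of HZLRC has a further term proportional to $d^2\ln T$, whose removal they pose as an open problem.

**Adversarial Markov decision processes.** With known transitions, the semi-bandit result directly gives regret $2H\sqrt{(SAT+4D)\ln(SA)}$. Perturbed transition functions and upper occupancy bounds are not needed.

**Linear bandits.** Theorem 3 gives the $\tilde O(K\sqrt{\nu T}+\sqrt D)$ rate of HZLRC for domains with a $\nu$-self-concordant barrier.

### 1.2 Additional related work

**Delayed feedback.** The journal version of HZLRC (Zierahn et al., 2025) adds unknown transitions and also rests on stability over several rounds. Our induction is a shortened form of the stability argument of HZLRC. Splitting the regret into undelayed regret in arrival order plus a drift is due to Joulani et al. (2016), as is the counting identity that we use. Ryabchenko et al. (2026) develop this view and separate delay from variance in Euclidean bandit convex optimization.

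**Past iterates as comparators.** We borrow this device from the last-iterate analysis of stochastic gradient descent (Shamir and Zhang, 2013). Our contribution is to use it for a self-bounding inequality on the drift caused by delay. We have not seen that use elsewhere.

**Semi-bandits and MDPs.** The undelayed entropic algorithms are in Audibert et al. (2014) and Zimin and Neu (2013). The estimator of Section 4 is the delay-adapted estimator of Jin et al. (2022), without implicit exploration. Their bound holds with high probability but has an extra factor $(HSA)^{1/4}$ in the delay term. For multi-armed bandits, optimal bounds free of $d$ are due to Zimmert and Seldin (2020).

**Linear bandits.** The sampling scheme of Section 6 and the localization argument in Lemma 2 follow Abernethy et al. (2008).

## 2. Preliminaries

Let $\bar\tau=\min\{\tau+d_\tau,T\}$ be the arrival round of feedback $\tau$. The truncation at $T$ affects no decision of the learner. Define
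$$I_t=\{\tau:\bar\tau=t\},\qquad k_t=|I_t|,\qquad m_t=\{\tau<t:\bar\tau\ge t\},\qquad D=\sum_{t=1}^T|m_t|\le\sum_{t=1}^Td_t .$$

Let $\mathcal W\subseteq\mathbb R^K$ be bounded and convex, and let $R$ be twice differentiable on $\mathcal W$ with $\nabla^2R\succ0$. We assume that
$$w(L)=\arg\min_{w\in\mathcal W}\ L^\top w+R(w)$$
exists for every $L$. Given integrable loss estimates $\hat\ell_\tau$, delayed FTRL computes
$$w_t=w(\hat L_t),\qquad \hat L_t=\sum_{j<t}y_j,\qquad y_j=\sum_{\tau\in I_j}\hat\ell_\tau .$$
The filtration $(\mathcal F_t)$ represents the feedback that has arrived before round $t$. In particular, $w_1,\dots,w_t$ are $\mathcal F_t$-measurable.

In the applications, $a_t$ is a function of $w_t$ and an independent random seed, and $\mathcal F_t$ is generated by the seeds of the rounds with $\bar\tau<t$. Given $\mathcal F_t$, the actions $a_\tau$ for $\tau\in m_t\cup\{t\}$ are therefore independent, each with the law prescribed by $w_\tau$.

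**Additional notation.** We write
$$\langle g,h\rangle_w=g^\top(\nabla^2R(w))^{-1}h,\qquad \|g\|_w=\sqrt{\langle g,g\rangle_w},\qquad \|x\|_w^\star=\sqrt{x^\top\nabla^2R(w)x}.$$
A subscript $t$ on these symbols stands for $w_t$.

## 3. Analysis

Define the suboptimality of a point $v\in\mathcal W$, and the cost of a step $g$, by
$$G(L,v)=L^\top v+R(v)-\min_{w\in\mathcal W}\{L^\top w+R(w)\}\ge0,\qquad c(L,g)=G(L+g,w(L)).$$
Let $x=w(L)$. Expanding the definitions gives the one-step regret identity of FTRL,
$$G(L+g,v)=G(L,v)+g^\top(v-x)+c(L,g).\tag{1}$$
The left side is nonnegative and vanishes at $v=w(L+g)$. Hence
$$c(L,g)=\max_{v\in\mathcal W}\ \{g^\top(x-v)-G(L,v)\},\quad\text{attained at }w(L+g).\tag{2}$$
By first-order optimality of $x$ and Taylor's theorem, some $\zeta$ between $x$ and $v$ satisfies
$$G(L,v)\ge R(v)-R(x)-\nabla R(x)^\top(v-x)=\tfrac12\big(\|v-x\|^\star_\zeta\big)^2 .\tag{3}$$

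Delayed FTRL is ordinary FTRL run on $y_1,y_2,\dots$, with step costs $c_t=c(\hat L_t,y_t)$. The only discrepancy is that loss $\tau$ is paid at $w_\tau$ but processed at $w_{\bar\tau}$. So we must bound the drift between these two points.

Suppose that losses have local norm $\alpha$ and estimates have local norm about $\beta$. Adding up the lengths of $n$ updates bounds the cost of the drift by about $\alpha\beta n$, which mixes the two handicaps. Instead, we sum (1) with $v=w_\tau$. The noise in the linear term then has mean zero, and the expected drift $\delta$ satisfies, up to constants,
$$\delta^2\le\alpha^2n\,(\delta+\beta^2).$$
This forces $\delta=O(\alpha^2n+\beta^2)$, which is the required separation. The next lemma makes this precise. All results of this section are proved in Appendix A.

**Lemma 1.** *Let $N$ be a seminorm, let $\alpha,\lambda\ge0$, and put $\mu_\tau=\mathbb E[\hat\ell_\tau\mid\mathcal F_{\bar\tau}]$. Suppose that for all $x\in\mathbb R^K$, $w\in\mathcal W$ and $\tau,t\in[T]$,*
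$$\mu_\tau^\top x\le N(x)\le\alpha\|x\|_w^\star\qquad\text{and}\qquad \mathbb E[c_t]\le\lambda k_t+4\alpha^2\binom{k_t}2 .$$
*Then for all $u\in\mathcal W$,*
$$\sum_{\tau=1}^T\mathbb E\big[\mu_\tau^\top(w_{\bar\tau}-u)+N(w_\tau-w_{\bar\tau})\big]\le R(u)-R(w_1)+2\lambda T+4\alpha^2D .$$

To bound the step costs for a general regularizer, fix $r>0$ and consider the following assumptions.

* **(A1)** $\frac14\nabla^2R(w)\preceq\nabla^2R(w')\preceq4\nabla^2R(w)$ for all $w,w'\in\mathcal W$ with $\|w'-w\|^\star_w\le r$.
* **(A2)** $\|\ell_t\|_w\le\alpha$ for all $t$ and all $w\in\mathcal W$.
* **(A3)** For all $t$, $\mathbb E\|\hat\ell_t\|_t^2\le\beta^2$, and almost surely $\|\hat\ell_t\|_t\le\varepsilon:=\frac r{32(1+d)}$.
* **(A4)** For all $t$ and all $\tau\in m_t\cup\{t\}$, $\mathbb E[\hat\ell_\tau\mid\mathcal F_t]=\ell_\tau$. For distinct $\tau,\sigma$ in this set, $\mathbb E[\langle\hat\ell_\tau-\ell_\tau,\hat\ell_\sigma-\ell_\sigma\rangle_t\mid\mathcal F_t]=0$.

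**Lemma 2.** *Assume (A1). If $x=w(L)$ and $\|g\|_x<r/8$, then $\|w(L+g)-x\|_x^\star<r$ and $c(L,g)\le2\|g\|_x^2$.*

**Theorem 3.** *Assume (A1)–(A4). Then for all $u\in\mathcal W$,*
$$\mathbb E\sum_{t=1}^T\ell_t^\top(w_t-u)\le R(u)-R(w_1)+16\beta^2T+4\alpha^2D .$$

For $r=\frac12$ this is the main bound of HZLRC, the corollary that closes their Section 3. Their version has $16\alpha^2D$ and also requires $\alpha\le1/(16d)$. They state the orthogonality in (A4) for pairs in $m_t$. For pairs containing $t$, it holds because $\hat\ell_t$ has the right mean given the entire past, a property that their regret decomposition also uses.

Their main lemma allows bias, and has the constant 8 in place of each 2 below.

**Proposition 4.** *Assume (A1)–(A3), and let $\mathbb E[\hat\ell_t\mid\mathcal F_t,\hat\ell_1,\dots,\hat\ell_{t-1}]=\ell_t+b_t$. Put $x_t=w(\sum_{\tau<t}\hat\ell_\tau)$. Then for all $u\in\mathcal W$,*
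$$\begin{aligned}\mathbb E\sum_{t=1}^T\ell_t^\top(w_t-u)\le{}&R(u)-R(w_1)+8\beta^2T-\sum_{t=1}^T\mathbb E\big[b_t^\top(x_t-u)\big]\\&+\sum_{t=1}^T\Big(2\alpha^2|m_t|+2\alpha\,\mathbb E\Big\|\sum_{\tau\in m_t}(\ell_\tau-\hat\ell_\tau)\Big\|_t\Big).\end{aligned}$$

## 4. Combinatorial Bandits

We start with a normalized problem that also covers MDPs. Let $P\subseteq[0,1]^K$ be compact and convex, with $\|w\|_1=B<K$ on $P$, and let $\ell_t\in[0,1]^K$. Having chosen $w_t\in P$, the learner plays a random $a_t\in[0,1]^K$ with mean $w_t$. Its feedback is $(a_t(i)\ell_t(i))_{i\le K}$.

Discard the coordinates that vanish on all of $P$, and let $\mathcal W$ consist of the points of $P$ with positive coordinates. We run delayed FTRL with
$$R(w)=\frac1\eta\sum_iw(i)\ln w(i),\qquad \hat\ell_\tau(i)=\frac{a_\tau(i)\,\ell_\tau(i)}{\max\{w_\tau(i),w_{\bar\tau}(i)\}} .\tag{4}$$
The estimate is computed when the feedback arrives, at which time $w_{\bar\tau}$ is known. The FTRL minimizer over $P$ lies in $\mathcal W$, because $z\ln z$ has slope $-\infty$ at $0$.

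**Theorem 5.** *With $\eta=\sqrt{B\ln(K/B)/(KT+4BD)}$, algorithm (4) satisfies, for all $u\in P$,*
$$\mathbb E\sum_{t=1}^T\ell_t^\top(a_t-u)\le2\sqrt{B(KT+4BD)\ln(K/B)} .$$

The proof is in Appendix B. The maximum in (4) controls the step cost however far the iterate has moved. The bias that it creates is absorbed by the drift term, which Lemma 1 already bounds.

**Corollary 6.** *Let $\mathcal A\subseteq\{0,1\}^K$ consist of actions with at most $B$ ones, where $B\in[K]$, and let $\ell_t\in[-1,1]^K$. With delayed semi-bandit feedback, the learner can guarantee expected regret at most $8\sqrt{B(KT+BD)\ln(1+K/B)}$.*

This is at most the leading term $8\sqrt{B(KT+BD)(1+\ln(K/B))}$ in the proof of HZLRC. Algorithm (4) differs from theirs, so Appendix B also derives the guarantee for their algorithm from Theorem 3.

## 5. Adversarial Markov Decision Processes

Consider an episodic MDP with $S$ states, $A\ge2$ actions, horizon $H$, known transitions, and losses in $[0,1]$. The losses along the trajectory of episode $t$ are revealed after episode $t+d_t$.

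The occupancy measure of a policy lists the probabilities $w_h(s,a)$ of visiting each triple $(h,s,a)$. We use two standard facts (see Zimin and Neu, 2013). The occupancy measures form a polytope $P\subseteq[0,1]^{HSA}$. Each $w\in P$ is the occupancy measure of the policy $\pi_h(a\mid s)\propto w_h(s,a)$.

Play the policy given by $w_t$, and let $a_t$ be the indicator vector of the visited triples. Then $a_t$ has mean $w_t$, and $\|w\|_1=H$ on $P$. This is exactly the problem of Section 4, with $K=HSA$ and $B=H$, so Theorem 5 applies.

**Corollary 7.** *Algorithm (4) has expected regret at most $2H\sqrt{(SAT+4D)\ln(SA)}$ against every fixed policy.*

## 6. Linear Bandits

Let the action set $P$ be a convex body inside the Euclidean ball of radius $B$. Let $\|\ell_t\|_2\le1$, and let the feedback be $\ell_t^\top a_t$. Let $\Psi$ be a $\nu$-self-concordant barrier on the interior $\mathcal W$ of $P$. With $z_t$ uniform on the unit sphere, use
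$$R(w)=\frac{\|w\|_2^2}\eta+\frac{\Psi(w)}\gamma,\qquad a_t=w_t+(\nabla^2\Psi(w_t))^{-1/2}z_t,\qquad\hat\ell_t=K(\ell_t^\top a_t)(\nabla^2\Psi(w_t))^{1/2}z_t .$$
This is the algorithm of HZLRC with one correction. They print $\nabla^2R$ in the last two formulas, which gives $\|\hat\ell_t\|_t=K|\ell_t^\top a_t|$, without the factor $\sqrt\gamma$ that their proof uses.

**Theorem 8.** *Let $D\ge1$, $\eta=B/\sqrt{2D}$ and $\gamma=\min\Big\{\frac1{64BK(1+d)},\sqrt{\frac{\nu\ln T}{16B^2K^2T}}\Big\}$. Then for all $u\in P$,*
$$\mathbb E\sum_{t=1}^T\ell_t^\top(a_t-u)\le8BK\sqrt{\nu T\ln T}+B\sqrt{8D}+64\nu BK(1+d)\ln T+2B .$$

The proof, in Appendix C, checks (A1)–(A4).

## 7. Future Work and Discussion

The additive cost of delay follows from the FTRL regret identity and strong convexity. Stability over several rounds has only one role, which is to keep an estimate small in the local norm until it arrives. For semi-bandits and MDPs the estimator can take over this role. We do not know whether the same is possible for linear bandits, where a term in $d$ remains. We have not treated unknown transitions, for which see Zierahn et al. (2025) and Kulkarni et al. (2026).

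## Appendix A. Deferred Proofs for the Analysis (Section 3)

**Proof of Lemma 1.** Let $s\le t$ and let $v\in\mathcal W$ be $\mathcal F_s$-measurable. Sum (1) over rounds $j=s,\dots,t-1$. Since $v-w_j$ is $\mathcal F_j$-measurable,
$$\mathbb E\,G(\hat L_t,v)=\mathbb E\,G(\hat L_s,v)+\sum_{j=s}^{t-1}\mathbb E\Big[c_j+\sum_{\tau\in I_j}\mu_\tau^\top(v-w_j)\Big].\tag{5}$$

*Against the benchmark.* Take $s=1$, $t=T+1$ and $v=u$. Since $G\ge0$,
$$\sum_\tau\mathbb E\big[\mu_\tau^\top(w_{\bar\tau}-u)\big]\le R(u)-R(w_1)+\lambda T+4\alpha^2\sum_t\binom{k_t}2 .\tag{6}$$

*Against an earlier iterate.* Fix $s$ and take $v=w_s$, so that $G(\hat L_s,v)=0$. Let $n_s=|\{\tau:s\le\bar\tau<\bar s\}|$. Choose $t\in\{s,\dots,\bar s\}$ to maximize $\delta=\mathbb E\,N(w_s-w_t)$. By Jensen's inequality, (3) and (5),
$$\delta^2\le2\alpha^2\,\mathbb E\,G(\hat L_t,w_s)\le2\alpha^2n_s\big(\delta+\lambda+2\alpha^2n_s\big).$$
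Either $\delta\le\lambda+2\alpha^2n_s$, or the right side is at most $4\alpha^2n_s\delta$. In both cases,
$$\mathbb E\,N(w_s-w_{\bar s})\le\delta\le\lambda+4\alpha^2n_s .\tag{7}$$

Sum (7) over $s$ and add (6). The lemma follows because $\sum_sn_s+\sum_t\binom{k_t}2=D$. Indeed, both sides count the intersecting pairs among the intervals $[\tau,\bar\tau]$. The left side groups these pairs by their larger right endpoint, with the binomials counting ties. The sum $D=\sum_t|m_t|$ groups them by their larger left endpoint. ∎

**Proof of Lemma 2.** Let $f(v)=g^\top(x-v)-G(L,v)$ be the concave function maximized in (2). If $\rho=\|v-x\|_x^\star\le r$, then (3) and (A1) give
$$f(v)\le\|g\|_x\,\rho-\rho^2/8\le2\|g\|_x^2 .$$
The middle expression is negative at $\rho=r$. Since $f(x)=0$, concavity gives $f\ge0$ on the segment from $x$ to the maximizer $w(L+g)$. This segment therefore never reaches distance $r$, and the display applies to $v=w(L+g)$. ∎

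**Proof of Theorem 3.** We first show, by induction on $\max\{s,t\}$, that almost surely
$$\tfrac12\|\cdot\|_s\le\|\cdot\|_t\le2\|\cdot\|_s\qquad\text{for all }s,t\in[T]\text{ with }|s-t|\le d.\tag{8}$$
The case $s=t$ is trivial, so by symmetry let $s<t\le s+d$. Every estimate $\hat\ell_\tau$ in $\hat L_t-\hat L_s$ has $s-d\le\tau<t$. There are at most $2d$ of them, and the induction hypothesis gives $\|\hat\ell_\tau\|_s\le2\|\hat\ell_\tau\|_\tau\le2\varepsilon$ for each. Thus $\|\hat L_t-\hat L_s\|_s\le4d\varepsilon<r/8$, and (8) follows from Lemma 2 and (A1).

By (8), $\|y_t\|_t\le2(d+1)\varepsilon<r/8$, so Lemma 2 gives
$$c_t\le2\|y_t\|_t^2=2\sum_{\tau,\sigma\in I_t}\langle\hat\ell_\tau,\hat\ell_\sigma\rangle_t .$$
A diagonal inner product has mean at most $4\beta^2$, by (8) and (A3). An off-diagonal one has mean $\mathbb E\langle\ell_\tau,\ell_\sigma\rangle_t\le\alpha^2$, by (A4) and (A2).

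Lemma 1 therefore applies with $\lambda=8\beta^2$, $\mu_\tau=\ell_\tau$ and $N(x)=\max_t|\ell_t^\top x|\le\alpha\|x\|_w^\star$. It yields the theorem, because $\ell_\tau^\top(w_\tau-u)\le\ell_\tau^\top(w_{\bar\tau}-u)+N(w_\tau-w_{\bar\tau})$. ∎

**Proof of Proposition 4.** The proof of (8) did not use (A4). Hence $M_t=\sum_{\tau\in m_t}\hat\ell_\tau$ satisfies $\|M_t\|_t\le2d\varepsilon<r/8$. Since $x_t=w(\hat L_t+M_t)$, (A2), (3) and Lemma 2 give
$$\ell_t^\top(w_t-x_t)\le\alpha\sqrt{2c(\hat L_t,M_t)}\le2\alpha\|M_t\|_t\le2\alpha^2|m_t|+2\alpha\Big\|\sum_{\tau\in m_t}(\ell_\tau-\hat\ell_\tau)\Big\|_t .$$
Lemma 2 and (A1) also give $\|\hat\ell_t\|_{x_t}\le2\|\hat\ell_t\|_t<r/8$. Summing (1) along the sequence $(x_t)$ and using Lemma 2 again,
$$\sum_t\hat\ell_t^\top(x_t-u)\le R(u)-R(w_1)+8\sum_t\|\hat\ell_t\|_t^2 .$$
The left side has the same mean as $\sum_t(\ell_t+b_t)^\top(x_t-u)$. Add the first display, summed over $t$, and take expectations. ∎

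## Appendix B. Deferred Proofs for Combinatorial Bandits (Section 4)

**Proof of Theorem 5.** We apply Lemma 1 with $N=\|\cdot\|_1$, $\alpha^2=\eta B$ and $\lambda=\eta K/2$. By Cauchy–Schwarz, $\|x\|_1^2\le B\sum_ix(i)^2/w(i)=\alpha^2(\|x\|_w^\star)^2$. Moreover,
$$\mu_\tau(i)=\frac{\ell_\tau(i)\,w_\tau(i)}{\max\{w_\tau(i),w_{\bar\tau}(i)\}}\in[0,\ell_\tau(i)],$$
so $\mu_\tau^\top x\le\|x\|_1$.

To bound $c_t$, insert the inequality in (3) into (2) and maximize over all positive vectors $v$. The maximizer is $v(i)=w_t(i)e^{-\eta y_t(i)}$. Since $y_t\ge0$,
$$c_t\le\frac1\eta\sum_iw_t(i)\big(e^{-\eta y_t(i)}-1+\eta y_t(i)\big)\le\frac\eta2\sum_{\tau,\sigma\in I_t}\sum_iw_t(i)\hat\ell_\tau(i)\hat\ell_\sigma(i).$$
Condition on $\mathcal F_t$. A summand with $\tau=\sigma$ has mean at most $w_t(i)w_\tau(i)/\max\{w_\tau(i),w_t(i)\}^2\le1$. By independence, a summand with $\tau\ne\sigma$ has mean $w_t(i)\mu_\tau(i)\mu_\sigma(i)\le w_t(i)$. Thus $\mathbb E[c_t]\le\lambda k_t+\alpha^2\binom{k_t}2$, and Lemma 1 applies.

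Finally, $\mu_\tau(i)w_{\bar\tau}(i)=\ell_\tau(i)\min\{w_\tau(i),w_{\bar\tau}(i)\}$ and $\mu_\tau^\top u\le\ell_\tau^\top u$. Therefore
$$\ell_\tau^\top(w_\tau-u)\le\mu_\tau^\top(w_{\bar\tau}-u)+\|w_\tau-w_{\bar\tau}\|_1 .$$
By Jensen's inequality, $-\frac B\eta\ln\frac KB\le R\le0$ on $\mathcal W$. The expected regret against $u\in\mathcal W$ is thus at most $\frac B\eta\ln\frac KB+\eta(KT+4BD)$. This extends to $u\in P$ by continuity. Substituting $\eta$ completes the proof. ∎

**Proof of Corollary 6.** Append $B$ coordinates to each action $a$, each with value $1-\|a\|_1/B$ and loss $0$. All actions now have norm $B$, so replacing every loss coordinate $\ell(i)$ by $(1+\ell(i))/2$ exactly halves the regret. The learner can compute the new feedback from the old. Theorem 5, applied to the convex hull of the padded actions, bounds the original regret by
$$4\sqrt{B\big((K+B)T+4BD\big)\ln(1+K/B)}\le8\sqrt{B(KT+BD)\ln(1+K/B)} .\qquad∎$$

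**The algorithm of HZLRC.** In the setting of Corollary 6, they use $\hat\ell_t(i)=a_t(i)\ell_t(i)/w_t(i)$ and add $-\frac1\gamma\sum_i\ln w(i)$ to the regularizer in (4), with $\gamma^{-1}=64^2B(1+d)^2$. The Hessian is diagonal with entries $\frac1{\eta w(i)}+\frac1{\gamma w(i)^2}$. So $\|w'-w\|_w^\star\le\frac12$ forces $|w'(i)/w(i)-1|\le\frac12$, which gives (A1) with $r=\frac12$.

The same formula gives $\alpha^2=\eta B$, $\beta^2=\eta K$ and $\|\hat\ell_t\|_t\le\sqrt{\gamma B}=\varepsilon$. Conditional independence gives (A4). For $a^*\in\mathcal A$, Theorem 3 with $u=(1-\frac1T)a^*+\frac1Tw_1$ bounds the regret against $a^*$ by
$$\frac{B(1+\ln(K/B))}\eta+\frac{K\ln T}\gamma+16\eta KT+4\eta BD+2B .$$
This is their bound before tuning $\eta$, with $4\eta BD$ in place of $16\eta BD$.

## Appendix C. Deferred Proof for Linear Bandits (Section 6)

We use three standard properties of $\nu$-self-concordant barriers (Nemirovski and Todd, 2008, Section 2). Let $w\in\mathcal W$ and $q(h)=h^\top\nabla^2\Psi(w)h$.

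1. If $q(h)\le1$, then $w+h\in P$.
2. If $q(h)\le\frac14$, then $\frac14\nabla^2\Psi(w)\preceq\nabla^2\Psi(w+h)\preceq4\nabla^2\Psi(w)$.
3. For $u\in P$ and $\theta\in(0,1]$, $\Psi((1-\theta)u+\theta w)-\Psi(w)\le\nu\ln(1/\theta)$.

**Proof of Theorem 8.** The first property gives $a_t\in P$. Since $\nabla^2R=\frac2\eta I+\frac1\gamma\nabla^2\Psi$, the second gives (A1) with $r=1/(2\sqrt\gamma)$. Also, (A2) holds with $\alpha^2=\eta/2$.

We have $\|\hat\ell_t\|_t\le\beta:=\sqrt\gamma BK$, and $\beta\le\varepsilon$ by the choice of $\gamma$. This is (A3). By induction on $t$, the iterates stay in a compact subset of $\mathcal W$, so the estimates are integrable. They are unbiased because $\mathbb E z_t=0$ and $\mathbb E z_tz_t^\top=I/K$, and conditional independence then gives (A4).

Apply Theorem 3 to $(1-\frac1T)u+\frac1Tw_1$, whose total loss is within $2B$ of that of $u$. Since $a_t$ has mean $w_t$, the third property bounds the regret by
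$$\frac{B^2}\eta+\frac{\nu\ln T}\gamma+16\gamma B^2K^2T+2\eta D+2B .$$
Substituting $\eta$ and $\gamma$ gives the claim. ∎
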